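# Exact minimal penalties for counting change-points in the mean of a light-tailed, short-memory linear process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares segmentation with a penalty $a\log n$ per change-point and no constraint on the number or the lengths of the segments. The noise is a linear process with summable coefficients, whose innovations have regular Gaussian-type or lighter tails. Gaussian AR($p$) noise is the main example. We find the exact value of $a$ above which the number of changes is estimated consistently and below which it is overestimated. Any number of changes is allowed, provided that the jumps are bounded and well above the detection limit. For Gaussian noise, the critical value solves an eigenvalue problem over step functions and is not determined by the long-run variance. For a fixed signal, we also obtain the threshold of the jointly minimized modified BIC, the polynomial order of the number of false changes, and the effect of an imperfect decorrelation. In that setting, if Gaussian AR(1) dependence is ignored, Schwarz's criterion breaks down at $\phi=1/3$ and the modified BIC at $\phi=3/7$. The critical values themselves are not treated.

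## 1 Introduction

Series from genomics, geodesy and climatology are routinely segmented by penalized least squares, although their noise is often autocorrelated. Two remedies are common.

- Keep the criterion of the independent case and enlarge the penalty (Lavielle and Moulines, 2000), typically in proportion to the long-run variance (see the comparisons in Romano et al., 2022).
- Fit an autoregression, filter the series, and apply the criterion of the independent case to the result (Chakar, 2015; Chakar et al., 2017).

Both raise the same question: how much dependence does a given penalty tolerate? The simulations of Chakar (2015) show that the answer is not obvious. Without filtering, the modified BIC is always right for one AR(2) model, right about half of the time for a second, and never right for a third. Yet the third has a smaller ratio of long-run variance to variance than the second.

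We work with the model
$$y_i=\mu_k^\star+\eta_i,\qquad t_k^\star<i\le t_{k+1}^\star,\quad 0\le k\le m^\star,\tag{1}$$
where $t_0^\star=0$, $t_{m^\star+1}^\star=n$, the jumps $\delta_k=\mu^\star_k-\mu^\star_{k-1}$ are nonzero, and
$$\eta_i=\sum_{j\in\mathbb Z}\psi_j\xi_{i-j},\qquad 0<\sum_j|\psi_j|<\infty.\tag{2}$$
The $\xi_i$ are i.i.d. with mean $0$ and variance $1$. Throughout, we assume that for some $v_\infty\in[0,\infty)$,
$$\lim_{x\to\infty}\frac{\log P(\xi_0>x)}{x^2}=\lim_{x\to\infty}\frac{\log P(\xi_0<-x)}{x^2}=-\frac1{2v_\infty}.\tag{3}$$
Gaussian innovations have $v_\infty=1$, and bounded ones have $v_\infty=0$.

A segmentation is a set $t\subset\{1,\dots,n-1\}$, with segment lengths $n_k(t)$ and residual sum of squares $SS(t)$. For $a>0$ and $b\ge0$, let $\hat t$ minimize
$$Q(t)=SS(t)+a|t|\log n+b\sum_k\log n_k(t)\tag{4}$$
over all segmentations, and let $\hat m=|\hat t|$. For noise of unit variance, $(a,b)=(2,0)$ is Schwarz's criterion (Yao, 1988), and $(2,1)$ is the modified BIC, or mBIC (Zhang and Siegmund, 2007).

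For independent noise, sufficient penalties are given by Yao (1988), Boysen et al. (2009) and Wang, Yu and Rinaldo (2020). Zheng, Eckley and Fearnhead (2022) treat every $a>2$ for standard Gaussian noise. The notion of a minimal penalty is due to Birgé and Massart (2007), and Verzelen et al. (2023) study it for change-points in independent noise. Under dependence, Lavielle and Moulines (2000) give sufficient growth rates. The long-run variance is known to be the relevant constant when only long intervals are examined (Dette, Eckle and Vetter, 2020; Enikeeva et al., 2020), and McGonigle and Cho (2023) advocate a variance that depends on the scale. We know of no earlier result giving the exact constant in (4), with a matching converse, under serial dependence.

We shall prove that this constant is determined by a sequence $(\lambda_J)_{J\ge2}$, defined in Section 2. For $b=0$, bounded and clearly detectable jumps, and $1+\sum_k\delta_k^{-2}=n^{s+o(1)}$, it equals
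$$\max\Big\{\sup_{J\ge2}\frac{2\lambda_J}{J},\ 2s\lambda_2\Big\}.$$
This is shown in Section 3. Section 4 treats the mBIC and estimated filters for a fixed signal. Section 5 compares the thresholds with the experiments of Chakar (2015). The proofs are in Section 6.

## 2 The constants of the noise

Let $\gamma$ be the autocovariance of $\eta$, let $f(\theta)=\sum_h\gamma(h)e^{ih\theta}$, and let $\omega^2=f(0)$ be the long-run variance. A *jump* of a sequence $u$ is an integer $i$ with $u_i\ne u_{i+1}$. Thus the indicator of an interval has two jumps. For $J\ge2$, set
$$\rho_J=\sup\Big\{\operatorname{Var}\langle u,\eta\rangle:\ u\text{ finitely supported},\ \|u\|=1,\ u\text{ has at most }J\text{ jumps}\Big\},$$
where $\|\cdot\|$ is the Euclidean norm. In particular,
$$\rho_2=\sup_{\ell\ge1}\ell^{-1}\operatorname{Var}(\eta_1+\dots+\eta_\ell).$$
Let $v=\sup_{\theta\ne0}2\theta^{-2}\log Ee^{\theta\xi_0}$, so that $\max(1,v_\infty)\le v<\infty$. Define
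$$\lambda_J=\max\{v\omega^2,\ v_\infty\rho_J\},\qquad \kappa_b=\sup_{J\ge2}\frac{2\lambda_J-b}{J}.\tag{5}$$

**Proposition 2.1.** *We have $\omega^2\le\rho_2\le\rho_J\le\min\{(J-1)\rho_2,\max f\}$. For Gaussian innovations, $\lambda_J=\rho_J$, and:*

1. *if $f$ is maximal at $0$, then $\lambda_J=\omega^2$ for all $J$;*
2. *if $f$ is nondecreasing on $[0,\pi]$, then $\lambda_2=\gamma(0)$.*

The proof is given in Section 6.1. Since $(\lambda_J)$ is bounded, $\kappa_b$ is nonnegative, and the supremum in (5) is attained when it is positive.

## 3 Change-point estimation with a linear penalty

In this section $b=0$. The signal, including $m^\star$, may depend on $n$. Let $\Delta_k$ be the length of the shorter of the two true segments adjacent to $t_k^\star$.

**Theorem 3.1.** *Assume (1)–(3). Suppose that the jumps are uniformly bounded and that*
$$\min_k\frac{\delta_k^2\Delta_k}{\log n}\to\infty,\qquad \frac{\log\big(1+\sum_k\delta_k^{-2}\big)}{\log n}\to s\in[0,1].$$
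*Let $a^\star=\max\{\kappa_0,\,2s\lambda_2\}$.*

1. *If $a>a^\star$, then with probability tending to one, $\hat m=m^\star$ and $|\hat t_k-t_k^\star|\le C\delta_k^{-2}\log n$ for all $k$, where $C$ is a constant.*
2. *If $a<a^\star$, then $P(\hat m>m^\star)\to1$.*

The proof is given in Section 6.3. The two terms of $a^\star$ correspond to two ways of overfitting. First, somewhere in the series, a group of $J$ false changes lowers $SS$ by about $2\lambda_J\log n$. Second, the true changes can be moved almost freely over a total of about $n^s$ sites. One of them can then serve as an end of a false segment, so that a single extra change gains about $2s\lambda_2\log n$.

*Remark 3.1.* For standard Gaussian white noise, $a^\star=\max(1,2s)$. In general $\kappa_0\le2\lambda_2$. Hence every $a>2\lambda_2$ works for all the signals of the theorem, and no $a<2\lambda_2$ does. For Gaussian noise, the variance to put in Schwarz's penalty is therefore the *supremum* of $\ell^{-1}\operatorname{Var}(\eta_1+\dots+\eta_\ell)$, rather than its limit $\omega^2$.

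No fixed multiple of $\omega^2$ is safe. For a Gaussian AR(1) process with $\phi<0$, we have $\kappa_0\ge\gamma(0)=\omega^2(1-\phi)/(1+\phi)$. In particular, $a=2\omega^2$ finds changes in pure noise as soon as $\phi<-1/3$.

We next measure what decorrelation gains over the best possible inflation of the penalty. For $\Phi=(\phi_1,\dots,\phi_p)$ with $A_\Phi=1-\sum_r\phi_r\ne0$, the filtered series is $y_i-\sum_r\phi_ry_{i-r}$. Here $y_{1-p},\dots,y_0$ are observed and have mean $\mu_0^\star$. The filtered noise $\eta^\Phi$ again satisfies (2), and we write $\lambda_J^\Phi$ for its constants.

**Proposition 3.2.** *Assume (1)–(3), with one change at $\lfloor n\tau\rfloor$, $0<\tau<1$, and $n\tau(1-\tau)\delta_1^2/\log n\to\mathcal E\in(0,\infty)$. Apply (4) with $b=0$ to the series filtered by a fixed $\Phi$. Then:*

1. *$P(\hat m=1)\to1$ if $2\lambda_2^\Phi<a<A_\Phi^2\mathcal E$;*
2. *$P(\hat m=1)\to0$ if $a<2\lambda_2^\Phi$ or $a>A_\Phi^2\mathcal E$.*

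The proof is given in Section 6.4. The critical energy is thus $\mathcal E=2\lambda_2^\Phi/A_\Phi^2$. By (5), it is at least $2v\omega^2$ for every filter. Equality holds when $\eta$ is a causal AR($p$) process and $\Phi$ is its parameter.

For Gaussian AR($p$) noise, decorrelation therefore divides the critical energy by exactly $\rho_2/\omega^2$. This factor is $1$ when all autocovariances are nonnegative, and it can be arbitrarily large otherwise.

## 4 Selecting the number of change-points with the mBIC

In this section the signal is *fixed*, as in Chakar (2015). That is, $m^\star$ and the means do not depend on $n$, and $t_k^\star=\lfloor n\tau_k\rfloor$ with $0<\tau_1<\dots<\tau_{m^\star}<1$.

### 4.1 Penalties involving the segment lengths

**Theorem 4.1.** *Assume (1)–(3) with a fixed signal, and let $a>0$ and $b\ge0$.*

1. *If $a>\kappa_b$, then $P(\hat m=m^\star)\to1$.*
2. *If $a<\kappa_b$, then $\hat m=n^{1-a/\kappa_b+o_P(1)}$.*

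The proof is given in Section 6.5.

### 4.2 Unknown variance and estimated filter

Let $\overline\Phi_n$ be a random vector converging in probability to some $\Phi$ with $A_\Phi\neq0$. No rate is required. The limit may be wrong, the order may be misspecified, and $\overline\Phi_n=0$ is allowed. Let $\overline{SS}$ be the residual sum of squares of the series filtered by $\overline\Phi_n$. With unknown variance, the two criteria are
$$\mathrm{BIC}(t)=n\log\overline{SS}(t)+2|t|\log n,$$
$$\mathrm{mBIC}(t)=(n-|t|+1)\log\overline{SS}(t)-2\log\Gamma\Big(\frac{n-|t|+1}2\Big)+\sum_k\log n_k(t)+2|t|\log n.$$
They are minimized over $|t|\le m_{\max}$. Chakar (2015) uses a *two-stage* version of the mBIC, which compares only the least-squares segmentations with $0,1,\dots,m_{\max}$ changes.

**Corollary 4.2.** *Assume (1)–(3) with a fixed signal. Suppose that $m_{\max}\to\infty$ and $m_{\max}=o(n/\log n)$, and set $r_J=\lambda_J^\Phi/\operatorname{Var}(\eta_0^\Phi)$. The following hold with probability tending to one.*

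1. *The BIC selects $m^\star$ changes if $r_J<J$ for all $J\ge2$, and more than $m^\star$ if $r_J>J$ for some $J$.*
2. *The mBIC selects $m^\star$ changes if $r_J<J+\frac12$ for all $J\ge2$, and more than $m^\star$ if $r_J>J+\frac12$ for some $J$.*
3. *The two-stage mBIC selects $m^\star$ changes if $r_J<J+\frac12$ for all $J\ge2$, and more than $m^\star$ if $r_2>\frac52$ or $r_3>\frac72$.*

The proof is given in Section 6.6. For the two-stage version, we do not claim a converse when the condition fails only for $J\ge4$.

*Remark 4.1.* For unfiltered Gaussian AR(1) noise, Proposition 2.1 gives $r_J=(1+\phi)/(1-\phi)$ if $\phi\ge0$, and $r_J\le J-1$ if $\phi<0$. So the BIC is consistent for $\phi<1/3$ and inconsistent for $\phi>1/3$. For both versions of the mBIC, the threshold is $\phi=3/7$.

For causal Gaussian AR($p$) noise and any consistent $\overline\Phi_n$, we have $r_J=1$, and all three procedures are consistent.

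## 5 Comparison with numerical experiments

Chakar (2015) reports how often the BIC and the two-stage mBIC find the correct number $m^\star=6$ without filtering. Each Gaussian design has 100 replications at $n=7200$ and at $n=14400$. The table compares those counts with Corollary 4.2. We ran no new simulations.

| AR coefficients | $\omega^2/\gamma(0)$ | Constants | BIC: theory | BIC: counts | mBIC: theory | mBIC: counts |
|---|---|---|---|---|---|---|
| $(-1.2,-0.4)$ | 0.033 | $r_J\le J-1$ | consistent | 100, 100 | consistent | 100, 100 |
| $(1.6,-0.8)$ | 1.89 | $r_2>3.09$ | overfits | 0, 0 | overfits | 0, 0 |
| $(0.2,0.2)$ | 2.5 | $r_J=2.5$ | overfits | 0, 0 | critical | 51, 60 |
| $(0.2,0.6)$ | 12 | $r_J=12$ | overfits | 0, 0 | overfits | 0, 0 |
| $(0.4,0.2)$ | 4.5 | $r_J=4.5$ | overfits | 0, 0 | overfits | 0, 0 |
| $(0.5,0,0,0.5,-0.5)$ | 2.2 | $r_2\ge2.525$ | overfits | 0, 0 | overfits | 31, 31 |
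| $(0.5,0,0,0,-0.5)$ | 0.33 | $r_3\ge3.925$ | overfits | 0, 0 | overfits | 53, 54 |

Rows 1, 3, 4 and 5 follow from Proposition 2.1. Rows 2 and 6 use a constant $u$ on 4 and 9 sites, respectively. Row 7 uses five equal values followed by their five opposites.

The third design lies exactly on the boundary for the mBIC, and the sixth is at least slightly beyond it. A rule based on the long-run variance would wrongly predict consistency of both criteria in rows 2 and 7. In row 1, filtering is unnecessary for consistency, but by Proposition 3.2 it divides the critical energy by about 30.

## 6 Proofs

### 6.1 Proof of Proposition 2.1

We have $\ell^{-1}\operatorname{Var}(\eta_1+\dots+\eta_\ell)\to\omega^2$ and $\operatorname{Var}\langle u,\eta\rangle\le\|u\|^2\max f$. A sequence with at most $J$ jumps is a sum of at most $J-1$ disjoint constant pieces. The triangle and Cauchy–Schwarz inequalities then give $\rho_J\le(J-1)\rho_2$. Gaussian innovations have $v=v_\infty=1$, and part 1 follows.

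For part 2, integration by parts gives
$$\frac{\operatorname{Var}(\eta_1+\dots+\eta_\ell)}\ell-\gamma(0)=-\frac2\pi\int_0^\pi\sum_{h=1}^{\ell-1}\Big(1-\frac h\ell\Big)\frac{\sin h\theta}{h}\,df(\theta).$$
The integrand is an average of partial sums of $\sum_h h^{-1}\sin h\theta$. These are nonnegative on $[0,\pi]$ by the Fejér–Jackson inequality. ∎

### 6.2 Notation and lemmas on the noise

The interval $(p,q]=\{p+1,\dots,q\}\subset\{1,\dots,n\}$ has *endpoints* $p$ and $q$. Put
$$S(I)=\sum_{i\in I}\eta_i,\qquad G(I)=S(I)^2/|I|.$$
Let $P_t$ be the orthogonal projection on the vectors that are constant on the segments of $t$. Then $\|P_t\eta\|^2$ is the sum of $G$ over these segments. Write $\mu=Ey$ and $\lambda_\infty=\sup_J\lambda_J$.

The number $\varepsilon\in(0,1/6)$ is taken as small as needed. The constants $c,C>0$ do not depend on $n$ or $\varepsilon$, whereas $C_\varepsilon$, $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$. "W.h.p." means with probability tending to one.

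Let $(\Psi u)_l=\sum_j\psi_ju_{l+j}$. Then $\langle u,\eta\rangle=\langle\Psi u,\xi\rangle$ has variance $\|\Psi u\|^2$ and is sub-Gaussian with parameter $v\|\Psi u\|^2$. By a union bound, the event
$$\Omega=\{G(I)\le C\log n\text{ for all }I\}$$
holds w.h.p.

Given $L$, an interval is *short* if $|I|\le L$, and *long* otherwise. In a family of disjoint intervals, a *run* is a maximal sequence of adjacent short intervals. The family is *admissible* if distinct runs are more than $L$ apart. Each interval of a run of $J-1$ intervals has weight $w(I)=\lambda_J+\varepsilon$. Each long interval has weight $w(I)=\lambda_2+\varepsilon$. Set
$$g(I)=\frac{G(I)}{2w(I)}.$$

**Lemma 6.1.** *There is $L=L(\varepsilon)$ such that every admissible family of $d$ intervals satisfies $E\exp\{(1-\varepsilon)\sum_Ig(I)\}\le C_\varepsilon^d$.*

We fix this $L$. For a site $z<n$, let $t^-(z)\le z<t^+(z)$ be the neighbouring elements of $t^\star\cup\{0,n\}$, and put $t^\pm(n)=n$. A *pattern of size $J\ge1$ at $z$* is a family of disjoint intervals consisting of:

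- a run of $J-1$ short intervals whose two ends are $z$ and some $z'$, with $z'=z$ if $J=1$;
- at most three long intervals, each with an endpoint in $\{z,z',t^-(z),t^+(z)\}$.

We call $z$ *$x$-regular* if, for all $J$, every pattern of size $J$ at $z$ satisfies
$$\sum_Ig(I)\le(x+4\varepsilon)\log n+C_\varepsilon J.$$

**Lemma 6.2.** *For a suitable $C_\varepsilon$ in this definition, all $x\in[0,1]$, all large $n$ and all $z$,*
$$P(\Omega\cap\{z\text{ is not }x\text{-regular}\})\le n^{-x-\varepsilon}.$$

In particular, all sites are $1$-regular w.h.p. If $A$ is deterministic and $|A|\le n^{x+o(1)}$, then w.h.p.
$$\sum_IG(I)\le(2\lambda_2x+C\varepsilon)\log n\quad\text{for every pattern of size at most 2 at a site of }A.\tag{6}$$
This covers any single interval with an endpoint in $A$. It also covers two adjacent intervals whose common endpoint is in $A$, unless both are short.

**Lemma 6.3.** *Let $\lambda_J>0$ and $x\in(0,1]$. For large $n$, there is a deterministic unit vector $u$ with at most $J$ jumps, supported on an interval of length $O(\log n)$, with the following property. Let $U$ be a deterministic set of between $n^{x-\varepsilon}$ and $n$ translates of $u$, whose supports are at least $C_\varepsilon\log n$ apart. Then with probability at least $1-n^{-2}$,*
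$$\max_{u'\in U}\langle u',\eta\rangle\ge\big(\sqrt{2\lambda_Jx}-C\varepsilon\big)\sqrt{\log n}.$$

**Lemma 6.4.** *Let the signal be fixed, and let $b\ge0$ and $x\in(0,1]$. W.h.p., for all $k\ge0$, every partition of a true segment into intervals $I_0,\dots,I_k$ satisfies*
$$\sum_jG(I_j)\le\kappa_b\,x\,k\log n+b\log\frac{\prod_j|I_j|}{n}+C\varepsilon(k+1)\log n+n^{1-x}.$$

*Proof of Lemma 6.1.* Let $\Lambda(\theta)=\log Ee^{\theta\xi_0}$ and $\varepsilon'>0$. By (3), $E\exp\{\xi_0^2/(2(v_\infty+\varepsilon'))\}<\infty$. Hence
$$\Lambda(\theta)\le v\theta^2/2\qquad\text{and}\qquad\Lambda(\theta)\le(v_\infty+\varepsilon')\theta^2/2+C_{\varepsilon'}.\tag{7}$$

Let $u$ be constant on each interval of the family and zero elsewhere. Write $u=u_0+\sum_cu_c$, where $u_0$ lives on the long intervals and $u_c$ on the run $c$, which has $J_c-1$ intervals.

Let $\Psi_D$ be the truncation of $\Psi$ to $|j|\le D$. Let $N$ be the set of sites within distance $D$ of a short interval, so that $|N|\le d(L+2D)$. If $L>2D$, the vectors $\Psi_Du_c$ have disjoint supports contained in $N$.

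The $D$ sites at each end of the long intervals carry at most a fraction $2D/L$ of $\|u_0\|^2$. Away from the endpoints, $\Psi_D$ multiplies $u_0$ by $\sum_{|j|\le D}\psi_j$. Taking $D$ and then $L$ large, we therefore get $\|\Psi-\Psi_D\|\le\varepsilon'$ and
$$\Big\|\Psi u-\sum_c\Psi_Du_c-\Big(\sum_j\psi_j\Big)u_0\mathbf 1_{N^c}\Big\|\le\varepsilon'\|u\|.$$
Since $u_c$ has at most $J_c$ jumps, $\|\Psi_Du_c\|\le(\sqrt{\rho_{J_c}}+\varepsilon')\|u_c\|$. Use the second bound of (7) on $N$ and the first one outside $N$. This gives
$$\log Ee^{\langle u,\eta\rangle}\le\tfrac12\sum_cv_\infty\rho_{J_c}\|u_c\|^2+\tfrac12v\omega^2\|u_0\|^2+C\varepsilon'\|u\|^2+C_{\varepsilon'}|N|.$$

Choose $\varepsilon'$ with $C\varepsilon'\le\varepsilon/2$. The vector $Z$ with coordinates $S(I)/\sqrt{|I|w(I)}$ then satisfies
$$Ee^{\langle\theta,Z\rangle}\le e^{\|\theta\|^2/2+C_\varepsilon d},\qquad\theta\in\mathbb R^d.$$
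Integrating over $\theta\sim\mathcal N(0,(1-\varepsilon)\mathrm{Id})$ yields $Ee^{(1-\varepsilon)\|Z\|^2/2}\le\varepsilon^{-d/2}e^{C_\varepsilon d}$. ∎

*Proof of Lemma 6.2.* Shorten each long interval towards its prescribed endpoint until its length belongs to $\{\lfloor(1+1/\log n)^j\rfloor:j\ge0\}$. This removes at most a fraction $2/\log n$ of the interval. For large $n$, the intervals stay long and disjoint. On $\Omega$, each $G(I)$ changes by $O(\sqrt{\log n})$.

There are at most $CL^{J}(\log n)^6$ shortened patterns of size $J$ at $z$. By Lemma 6.1 and Markov's inequality, if $C_\varepsilon$ is large enough, each has $\sum g>(x+3\varepsilon)\log n+C_\varepsilon J$ with probability at most $(2L)^{-J}n^{-(1-\varepsilon)(x+3\varepsilon)}$. Sum over the patterns and use $(1-\varepsilon)(x+3\varepsilon)\ge x+3\varepsilon/2$. ∎

*Proof of Lemma 6.3.* We construct $u$ and a vector $\tilde u$, supported on an interval of length $O(\log n)$, such that $\|\Psi u-\tilde u\|\le\varepsilon$ and
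$$P\Big(\langle\tilde u,\xi\rangle\ge\big(\sqrt{2\lambda_Jx}-C\varepsilon\big)\sqrt{\log n}\Big)\ge n^{-x+2\varepsilon}.\tag{8}$$
This suffices. Indeed, the translated events (8) are independent, so all of them fail with probability at most $e^{-n^\varepsilon}$. Moreover, with probability at least $1-2n^{-3}$, all the translated remainders $\langle\Psi u-\tilde u,\xi\rangle$ are bounded in absolute value by $\varepsilon\sqrt{8v\log n}$.

Suppose first that $\lambda_J=v_\infty\rho_J$. Fix $u$ with $\|\Psi u\|^2\ge\rho_J-\varepsilon$, and let $\tilde u$ be a finite truncation of $\Psi u$. By (3), as $T\to\infty$,
$$P(\langle\tilde u,\xi\rangle\ge T)\ge\prod_{l:\,\tilde u_l\ne0}P\Big(\operatorname{sign}(\tilde u_l)\,\xi_l\ge\frac{T|\tilde u_l|}{\|\tilde u\|^2}\Big)=\exp\Big(-\frac{(1+o(1))T^2}{2v_\infty\|\tilde u\|^2}\Big).$$
Taking $T^2=2v_\infty\|\tilde u\|^2(x-3\varepsilon)\log n$ gives (8).

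Suppose now that $\lambda_J=v\omega^2$. We use intervals of logarithmic length, as Erdős and Rényi (1970) and Shao (1995) do for independent variables. Let $\Lambda^*$ be the Legendre transform of $\Lambda$. By duality, $v=\sup_{z\ne0}z^2/(2\Lambda^*(z))$. Choose $z$ within $\varepsilon$ of this supremum, and let $\ell=\lfloor(x-3\varepsilon)\log n/\Lambda^*(z)\rfloor$. Cramér's theorem for half-lines (Dembo and Zeitouni, 1998, Corollary 2.2.19) gives
$$P\big(z^{-1}(\xi_1+\dots+\xi_\ell)\ge\ell\big)=e^{-\ell(\Lambda^*(z)+o(1))}.$$
Take $u=\pm\ell^{-1/2}\mathbf 1_{(0,\ell]}$, with the sign of $z\sum_j\psi_j$, and $\tilde u=(\sum_j\psi_j)u$. Then (8) holds, and $\|\Psi u-\tilde u\|\to0$ by dominated convergence. ∎

*Proof of Lemma 6.4.* Write $\kappa=\kappa_b$ and $h=\log(\prod_j|I_j|/n)$, so that $h\le k\log n$. By (6) with $A=t^\star\cup\{0,n\}$, the intervals $I_0$ and $I_k$ contribute at most $C\varepsilon\log n$. This settles $k=0$. For $k\ge1$, the inner intervals $I_1,\dots,I_{k-1}$ form an admissible family, and the sums below run over them. We combine a global and a local bound.

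*Global bound.* The longest $I_j$ has length at least $cn/(k+1)$. Summing over its index and over the other lengths shows that the sum of $e^{-h}$ over the partitions with $k$ points is at most $C(k+1)^2(1+\log n)^k$. By Lemma 6.1, each partition satisfies
$$P\Big((1-\varepsilon)\sum g>h+\varepsilon k\log n\Big)\le C_\varepsilon^ke^{-h}n^{-\varepsilon k}.$$
The sum of these bounds over all partitions and all $k\ge1$ tends to zero. Thus w.h.p., for all partitions,
$$\sum g\le h+C\varepsilon k\log n.\tag{9}$$

*Local bound.* Group the $k$ points into clusters, two consecutive points being in the same cluster when the interval between them is short. Let the cluster $c$ have $J_c\ge1$ points. Let $V_c$ be the sum of $g$ over its short intervals and over the long inner intervals adjacent to it. These intervals form a pattern of size $J_c$ at the first point of $c$.

By Lemma 6.2 and Markov's inequality, w.h.p. all sites are $1$-regular and at most $n^{1-x-\varepsilon/2}$ sites fail to be $x$-regular. Set $\beta_c=\min(\kappa J_c,2\lambda_\infty)$. Since $\sum_cJ_c=k$,
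$$\sum_c\beta_cV_c\le\kappa k(x+4\varepsilon)\log n+O(k)+n^{1-x}.\tag{10}$$

*Combination.* By (5), a short interval of the cluster $c$ has $2w(I)\le\beta_c+b+2\varepsilon$. A long inner interval joins two clusters $c$ and $c'$. As $\beta_c,\beta_{c'}\ge\kappa$, it has
$$2w(I)\le2\kappa+b+2\varepsilon\le\beta_c+\beta_{c'}+b+2\varepsilon.$$
Therefore
$$\sum G=\sum 2wg\le\sum_c\beta_cV_c+(b+2\varepsilon)\sum g,$$
and (9) and (10) conclude the proof. ∎

### 6.3 Proof of Theorem 3.1

Like Boysen et al. (2009) and Wang, Yu and Rinaldo (2020), we compare $\hat t$ with local modifications of itself. We work on $\Omega$ and on the events of Lemmas 6.2 and 6.3. All bounds are uniform in $k$.

**Preliminaries.** Let $R_k=\lceil C_1\delta_k^{-2}\log n\rceil$ and $R_0=R_{m^\star+1}=0$. Suppose that $\hat t$ has no point within $R_k$ of $t_k^\star$. Adding the three points $t_k^\star$ and $t_k^\star\pm R_k$ then lowers $SS$ by at least
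$$\big(|\delta_k|\sqrt{R_k/2}-C\sqrt{\log n}\big)^2.$$
This exceeds $3a\log n$ if $C_1$ is large. Hence $\hat t$ has a point within $R_k$ of each $t_k^\star$. Since $R_k=o(\Delta_k)$, these points are distinct, and $\hat m\ge m^\star$.

Call $(t_k^\star+R_k,\,t_{k+1}^\star-R_{k+1}]$ the *core* of the $k$th true segment. A segment $I$ of $\hat t$ that meets this core lies in $B_k=(t_k^\star-R_k,\,t_{k+1}^\star+R_{k+1}]$. We have $\sum_{i\in B_k}(\mu_i-\mu_k^\star)^2\le C\log n$. So every interval $Z\subset B_k$ satisfies
$$\Big|\sum_{i\in Z}(y_i-\mu_k^\star)\Big|\le C\sqrt{|Z|\log n}.\tag{11}$$
In particular, the mean $\bar y_I$ is within $C\sqrt{\log n/|I|}$ of $\mu_k^\star$. Expanding the squares gives
$$\sum_{i\in Z}(y_i-\bar y_I)^2=\sum_{i\in Z}(y_i-\mu_k^\star)^2+o(\log n)\qquad\text{if }Z\subset B_k\text{ and }|Z|=o(|I|).\tag{12}$$

Choose $M_n\to\infty$ with $M_n\le\log n$ and $M_nR_k=o(\Delta_k)$. Let $A$ consist of $0$, $n$ and the sites within $M_nR_k$ of some $t_k^\star$. Then $|A|\le n^{s+o(1)}$, so (6) holds on $A$ with $x=s$.

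**Proof of part 1.**

*Step 1: points near a true change.* Let $H(I)=\sum_I\eta_i^2-\sum_I(y_i-\bar y_I)^2$. We claim that, if both endpoints of $I$ are within $M_nR_k$ of $t_k^\star$, then
$$H(I)\le(2s\lambda_2+C\varepsilon)\log n.\tag{13}$$
If $I$ lies in one true segment, then $H(I)=G(I)$ and (6) applies. Otherwise $t_k^\star$ splits $I$ into $I'$ and $I''$, and $H(I)\le G(I')+G(I'')$. Then (6) applies unless both parts are short. In that last case the jumps are bounded and $|I|\le2L$, so $H(I)\le G(I)+O(\sqrt{\log n})$. This proves (13).

Suppose that $\hat t$ has $j$ points within $M_nR_k$ of $t_k^\star$. Keep the two extreme ones, delete the others, and add $t_k^\star$. Optimality and (13) give
$$a(j-3)\le(j-1)(2s\lambda_2+C\varepsilon).$$
As $a>2s\lambda_2$, the number $j$ is bounded by a constant $K$.

Let $\varrho=M_n^{1/(K+1)}$, which tends to infinity. For some $0\le i\le K$, no point of $\hat t$ has its distance to $t_k^\star$ in $(R_k\varrho^i,R_k\varrho^{i+1}]$. Now let $p_1<\dots<p_j$ denote the points within $R_k\varrho^i$ of $t_k^\star$. The segment $I^-$ ending at $p_1$ and the segment $I^+$ starting at $p_j$ meet the two neighbouring cores, and $p_j-p_1=o(|I^\pm|)$.

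Replace $p_1,\dots,p_j$ by the point $q\in[p_1,p_j]$ closest to $t_k^\star$. Fit $(p_1,q]$ by $\bar y_{I^-}$ and $(q,p_j]$ by $\bar y_{I^+}$. Each of these two intervals is empty or lies in the corresponding true segment. By (12) and (13), $SS$ increases by at most
$$(j-1)(2s\lambda_2+C\varepsilon)\log n+o(\log n),$$
while the penalty decreases by $(j-1)a\log n$. Hence $j=1$. Thus exactly one point $q_k$ of $\hat t$ lies within $\varrho R_k$ of $t_k^\star$, and $|q_k-t_k^\star|\le R_k$.

*Step 2: the other points.* Put $q_0=0$ and $q_{m^\star+1}=n$. Suppose that $\hat t$ has points $z_1<\dots<z_l$, with $l\ge1$, between $q_k$ and $q_{k+1}$. They split the true segment $(t_k^\star,t_{k+1}^\star]$ into intervals $I_0,\dots,I_l$. We claim that deleting $z_i,\dots,z_{i'}$ increases $SS$ by at most
$$G(I_{i-1})+\dots+G(I_{i'})+o(\log n).\tag{14}$$
To see this, fit the merged segment by $\mu_k^\star$. The increase on each old segment $I$ is $|I|(\bar y_I-\mu_k^\star)^2$, which equals $G(I)$ for the inner segments. The first segment differs from $I_0$ by at most $R_k\le|I_0|/\varrho$ sites, so by (11) its term is $G(I_0)+o(\log n)$. The last segment is treated likewise.

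An interval with endpoint $0$ or $n$ has $G\le C\varepsilon\log n$ by (6), so we leave such intervals out of the patterns below. Apart from this case, $I_0$ and $I_l$ are long. There are three possibilities.

- *Some inner interval is short.* It belongs to a run of $J-1$ inner intervals. Delete the $J$ points of this run. By $1$-regularity and $2\lambda_J\le\min(\kappa_0J,2\lambda_\infty)$, the bound (14) is at most $(\kappa_0+C\varepsilon)J\log n<aJ\log n$.
- *No inner interval is short and $l\ge2$.* The intervals $I_0,I_1,I_2$ form a pattern at $z_2$. Deleting $z_1$ and $z_2$ costs at most $(2\lambda_2+C\varepsilon)\log n$. This is less than $2a\log n$, since $\lambda_2\le\kappa_0$.
- *$l=1$.* The intervals $I_0,I_1$ form a pattern at $t_k^\star\in A$. Deleting $z_1$ costs at most $(2s\lambda_2+C\varepsilon)\log n<a\log n$.

Each case contradicts optimality. So $\hat t=\{q_1,\dots,q_{m^\star}\}$.

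**Proof of part 2.** We know that $\hat m\ge m^\star$. Suppose that equality holds, so that $\hat t=\{q_1,\dots,q_{m^\star}\}$ with $|q_k-t_k^\star|\le R_k$. Because the jumps are bounded, all segments are much longer than $\log n$.

*Case $a<\kappa_0$.* Choose $J$ with $2\lambda_J>aJ$. The cores have total length $n-o(n)$. Lemma 6.3 with $x=1$ therefore gives a translate $u$, supported in a core, with $\langle u,\eta\rangle^2\ge(2\lambda_J-C\varepsilon)\log n$. Let $I$ be the segment of $\hat t$ containing this core. Adding the jumps of $u$ to $\hat t$ lowers $SS$ by at least
$$\langle u,y-\bar y_I\mathbf 1\rangle^2=\big(\langle u,\eta\rangle+o(\sqrt{\log n})\big)^2>aJ\log n.$$
Here we used (11) and $|\langle u,\mathbf 1\rangle|=O(\sqrt{\log n})$. This contradicts optimality.

*Case $a<2s\lambda_2$.* Use Lemma 6.3 with $J=2$ and $x=s$, so that $u$ is a multiple of the indicator of an interval. Say that $u\ge0$; the other case follows by changing all signs. Place translates of $u$ on the side of each $t_k^\star$ where the mean is higher, with their nearer endpoint within $\delta_k^{-2}$ of $t_k^\star$. There is room for $n^{s-o(1)}$ separated translates in total.

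We thus find $k$ and an interval $I=(p,p']$ of length $O(\log n)$ such that
$$S(I)>0,\qquad G(I)\ge(2s\lambda_2-C\varepsilon)\log n.$$
By symmetry, assume that $\delta=\delta_k>0$ and $0\le p-t_k^\star\le\delta^{-2}$.

Replace $q=q_k$ by the two points $p$ and $p'$. Fit $I$ by its own mean and keep the old levels on both sides. The fit changes on $O(R_k)$ sites only. So, by (12), we may compute with the true levels at a cost of $o(\log n)$. It follows that $SS$ decreases by at least $G(I)-W-o(\log n)$, where $W$ is the cost of moving a single change from $q$ to $p$. Direct calculation gives
$$W\le2\delta S((q,p])-\delta^2(p-q)+2\quad\text{if }q<p,\qquad W=-2\delta S((p,q])-\delta^2(q-p)\quad\text{if }q\ge p.$$

If $W>2$, define two adjacent intervals as follows:

- if $q<p$, let $I'=(q,p]$ and $I''=I$;
- if $p<q<p'$, let $I'=(p,q]$ and $I''=(q,p']$;
- if $q>p'$, let $I'=(p',q]$ and $I''=I$.

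The cases $q=p$ and $q=p'$ do not occur, since they give $W\le0$. In the second case, $W>0$ forces $S(I')<0$. Hence in all cases
$$G(I'')\ge G(I),\qquad W\le2+2\delta|S(I')|-\delta^2|I'|\le2+G(I').$$
If $I'$ is short, then $W=O(\sqrt{\log n})$. If $I'$ is long, the common endpoint of $I'$ and $I''$ lies in $A$, so (6) gives $G(I')\le C\varepsilon\log n$.

In every case, $SS$ decreases by at least $(2s\lambda_2-C\varepsilon)\log n>a\log n$. This contradicts optimality. ∎

### 6.4 Proof of Proposition 3.2

The filtered mean is $A_\Phi\mu$, except at $p$ sites where it differs by $o(1)$. Absorbing this difference into the noise changes each $G(I)$ by $o(\log n)$. So we may take $\Phi=0$.

The vector $\mu-P_t\mu$ is constant on two intervals with endpoint $t_1^\star$ and vanishes elsewhere. Its squared norm is at most $(\mathcal E+o(1))\log n$. By (6) and the Cauchy–Schwarz inequality, w.h.p. and uniformly in $t$,
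$$\Big|Q(t)-\|\eta\|^2-\big(\|\mu-P_t\mu\|^2-\|P_t\eta\|^2+a|t|\log n\big)\Big|\le C\sqrt\varepsilon\log n.$$
By (6), the two extreme segments have $G\le C\varepsilon\log n$, and the others have $G\le(2\lambda_2+C\varepsilon)\log n$. Up to $C\sqrt\varepsilon$, the minimum of $(Q(t)-\|\eta\|^2)/\log n$ is therefore:

- equal to $\mathcal E$ for $|t|=0$;
- equal to $a$ for $|t|=1$;
- at least $a+(k-1)(a-2\lambda_2-C\varepsilon)$ for $|t|=k\ge2$.

Finally, Lemma 6.3 gives an interval within $n^{1-\varepsilon/2}$ of $t_1^\star$ with $G\ge(2\lambda_2-C\varepsilon)\log n$. Its two endpoints form a segmentation with $\|\mu-P_t\mu\|=o(1)$. So the minimum for $|t|=2$ is at most $2a-2\lambda_2+C\sqrt\varepsilon$. Both claims follow. ∎

### 6.5 Proof of Theorem 4.1

Write $\kappa=\kappa_b$, and set
$$D(t)=SS(t^\star)-SS(t),\qquad h(t)=\sum_k\log n_k(t)-(m^\star+1)\log n.$$
Since $h(t^\star)=O(1)$,
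$$\overline Q(t):=Q(t)-Q(t^\star)=-D(t)+a(|t|-m^\star)\log n+b\,h(t)+O(1).$$
With $\tilde t=t\cup t^\star$, Pythagoras' theorem gives
$$D(t)=\|P_{\tilde t}\eta\|^2-\|P_{t^\star}\eta\|^2-\|(\mu-P_t\mu)+(P_{\tilde t}-P_t)\eta\|^2.\tag{15}$$

*Many points.* Apply Lemma 6.4 to each true segment, and use $h(\tilde t)\le h(t)+m^\star\log n$. W.h.p., for all $t$,
$$\overline Q(t)\ge(a-\kappa x-C\varepsilon)|t|\log n-C\log n-Cn^{1-x}.\tag{16}$$

*Few points.* Fix $K$, let $|t|\le K$, and put $R=(\log n)^2$. If some $t_k^\star$ has no point of $t$ within distance $R$, then $\|\mu-P_t\mu\|^2\ge cR$. By (15), $D(t)\le-cR$ and $\overline Q(t)\ge cR$.

Otherwise, let $t^f$ be the set of *far* points of $t$, those at distance more than $R$ from $t^\star$. Then $|t^f|\le|t|-m^\star$. By (6) with $x=0$, a segment of $\tilde t$ has $G\le C\varepsilon\log n$ unless both of its endpoints are far. So
$$D(t)\le\sum_{I\text{ joining two far points}}G(I)+C\varepsilon\log n.\tag{17}$$
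The intervals in this sum are segments of $t^f\cup t^\star$.

Discard the segments of $t$ that join two points near the same true change. The remaining segments correspond one to one with those of $t^f\cup t^\star$, with lengths differing by at most $2R$. Hence $h(t^f\cup t^\star)\le h(t)+O(\log\log n)$. Lemma 6.4 with $x=1$ now gives
$$\overline Q(t)\ge\big\{(a-\kappa)(|t|-m^\star)-C\varepsilon\big\}\log n.\tag{18}$$

*Part 1.* Let $a>\kappa$. By (16) with $x=1$, there is $K$, independent of small $\varepsilon$, such that $\overline Q(t)\ge c|t|\log n$ for $|t|>K$. Together with the case of few points, this shows that w.h.p.
$$\overline Q(t)\ge c(|t|+1)\log n\qquad\text{whenever }|t|\ne m^\star.\tag{19}$$
Since $\overline Q(\hat t)\le0$, part 1 follows.

*Part 2.* Let $a<\kappa$. For any $x<a/\kappa$, (16) gives $\hat m\le Cn^{1-x}$ w.h.p.

Now let $a/\kappa<x<1$, and let $J$ attain $\kappa$. Starting from $0$, cut $N\asymp n^{1-x}$ consecutive blocks of length $\lceil n^x\rceil$ out of the first true segment. By Lemma 6.3, w.h.p. each block supports a translate $u$ with $\langle u,\eta\rangle^2\ge(2\lambda_Jx-C\varepsilon)\log n$. Let $t$ consist of $t^\star$ and the jumps of these $N$ orthonormal vectors.

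Each block adds one segment of length $O(n^x)$ and at most $J-1$ segments of length $O(\log n)$. So $h(t)\le N(x+o(1))\log n$, and by (15),
$$\overline Q(t)\le N(aJ+bx-2\lambda_Jx+C\varepsilon)\log n=-N\{J(\kappa x-a)-C\varepsilon\}\log n.$$
On $\Omega$, every segmentation $t'$ satisfies $\overline Q(t')\ge-C(|t'|+1)\log n$. Therefore $\hat m\ge cn^{1-x}$. Letting $x$ tend to $a/\kappa$ from both sides proves part 2. ∎

### 6.6 Proof of Corollary 4.2

*Reduction to (4).* The filtered series equals $A_{\overline\Phi_n}\mu+\eta^\Phi+\zeta$. Here $\zeta$ is the sum of $\sum_r(\phi_r-\overline\phi_{n,r})\eta_{\cdot-r}$ and of at most $pm^\star$ entries of size $O_P(1)$. Adding $\zeta$ to $\eta^\Phi$ changes every $G(I)$ by $o_P(\log n)$, uniformly in $I$. So (6) and the consequences of Lemmas 6.3 and 6.4 used above remain true, with the constants $\lambda_J^\Phi$. As $A_{\overline\Phi_n}\to A_\Phi\ne0$, the bounds of Section 6.5 hold for the filtered series.

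Let $\sigma^2=\operatorname{Var}(\eta_0^\Phi)$. By the ergodic theorem, $\overline{SS}(t^\star)/n\to\sigma^2$ in probability. Also, $D(t)\le C(|t|+1)\log n=o(n)$ for $|t|\le m_{\max}$.

If $D(t)<-C_2\log n$ with $C_2$ large, both criteria exceed their value at $t^\star$ by at least $\log n$. For all other $t$, expanding the logarithm and using Stirling's formula gives, uniformly,
$$\sigma^2\{\mathrm{mBIC}(t)-\mathrm{mBIC}(t^\star)\}=\overline Q(t)+o_P(1)(|t|+1)\log n,$$
with $(a,b)=(2\sigma^2,\sigma^2)$. The same holds for the BIC with $(a,b)=(2\sigma^2,0)$.

*Consistency.* The stated conditions mean that $a>\kappa_b$. So (19) proves the first halves of parts 1 and 2. The least-squares segmentation with $m^\star$ points has $D\ge0$ and $h\le0$. Its mBIC is thus at most $\mathrm{mBIC}(t^\star)+O(1)$, which gives the first half of part 3.

*Overfitting.* Suppose that $2\lambda_J^\Phi>aJ+b$. By Lemma 6.3 with $x=1$, adding the jumps of one translate to $t^\star$ gives
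$$D\ge(2\lambda_J^\Phi-C\varepsilon)\log n,\qquad h\le(1+C\varepsilon)\log n.\tag{20}$$
Hence this segmentation has $\overline Q\le-c\log n$. By the case of few points, every $t$ with $|t|\le m^\star$ has $\overline Q(t)\ge-C\varepsilon\log n$. This completes parts 1 and 2.

For part 3, take the smallest such $J$, which is $2$ or $3$. If $J=3$, then $\lambda_3^\Phi>\lambda_2^\Phi$. It suffices to check (20) for the least-squares segmentation $t$ with $m^\star+J$ points. The bound on $D$ holds by optimality. Consequently, $t$ has at most $J$ far points, and (17) applies.

- If $J=3$, the sum in (17) must consist of two adjacent short intervals. Otherwise (6) would bound it by $(2\lambda_2^\Phi+C\varepsilon)\log n$.
- If $J=2$, the sum consists of one interval $I$. Suppose that $|I|\ge n^\alpha$ with $\alpha>0$. Round its left endpoint to a multiple of $\lfloor n^\alpha/\log n\rfloor$, which changes $G(I)$ by $o(\log n)$. Then (6) gives $G(I)\le(2\lambda_2^\Phi(1-\alpha)+C\varepsilon)\log n$. This is impossible when $\alpha$ is a large multiple of $\varepsilon$.

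In both cases, $J-1$ of the $m^\star+J+1$ segments have length at most $n^{C\varepsilon}$. This gives the bound on $h$ in (20). ∎
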